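# Finite Termination and Worst-Case Complexity of the Boosted Difference of Convex Functions Algorithm for Value-at-Risk Constrained Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio selection with $n$ assets, $S$ scenarios and a Value-at-Risk (VaR) constraint leads to a Difference of Convex Functions (DC) program with two non-smooth components. Thormann, Vuong and Zemkoho showed that the Boosted DC Algorithm (BDCA) converges linearly on this program if one component is smooth around the limit. We prove that, with a simple change of the step size rule, the BDCA stops at an exact Karush–Kuhn–Tucker point after at most $(S+n)^{4n^2}$ iterations. No smoothness is needed, and the bound holds for all returns, probabilities, parameters, starting points and choices of subgradients. A corresponding bound holds for every piecewise linear DC program that is bounded below on a polyhedron. The order of the exponent is optimal: for each fixed $n\ge 8$, some runs take $\Omega(S^{(n-7)^2/8})$ iterations. Finally, we settle the behavior of the original step size rule without smoothness. Its iterates always converge, but the worst-case rate of its objective values is exactly of order $1/k$.

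**Keywords:** Boosted Difference of Convex Functions Algorithm; Finite Termination; Hyperplane Arrangements; Iteration Complexity; Value-at-Risk

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C60; 91G10

## 1. Introduction

"Begin at the beginning ... and go on till you come to the end: then stop" [Lewis Carroll]. For an optimization method, the last instruction is the difficult one. A convergence rate describes the approach to a limit, but it tells us neither whether the limit is reached nor when the asymptotic regime begins. This paper answers both questions for the BDCA applied to portfolio selection under a VaR constraint. We first recall the known guarantee, then review related convergence theory, and close the introduction with our contributions.

### 1.1. The Linear Convergence Theorem and its Limitations

For finitely many scenarios, the VaR is a difference of two multiples of the Conditional Value-at-Risk (CVaR) [cf. Wozabal et al. (2010)]. Wozabal (2012) penalized the VaR constraint and applied the DC Algorithm (DCA). Thormann et al. (2024) added the term $\frac\rho2\|w\|^2$ to both components and followed each DCA step by a line search. Their Theorem 3.3 states that the resulting BDCA converges linearly to a Karush–Kuhn–Tucker (KKT) point, provided that one component has a Lipschitz gradient around a limit point.

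This guarantee has two limitations. First, its hypothesis fails at every strict local minimizer that holds three or more assets (Remark 2.1). Second, it is asymptotic, and its constants depend on the data and on $\rho$.

### 1.2. Convergence Theory of DC Programming Algorithms

The BDCA is due to Aragón Artacho et al. (2018). It was extended to a non-smooth second component and to linear constraints by Aragón Artacho and Vuong (2020) and Aragón Artacho et al. (2022). Two recent papers are closest to our setting. Li, Qi and Zeng (2026) allow a non-smooth first component and obtain Kurdyka–Łojasiewicz rates, including finite termination for exponent zero, but their second component is smooth. Nguyen (2026) treats a multi-period VaR model with an inertial BDCA and proves linear convergence under a no-ties condition.

For other proximal DC methods, convergence of the whole sequence is known without smoothness of the second component [cf. Banert and Boţ (2019); Liu et al. (2019)]. Non-asymptotic results concern approximate stationarity and involve data-dependent constants [cf. Abbaszadehpeivasti et al. (2024)].

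Finite termination is classical for the proximal point method on convex polyhedral functions [cf. Rockafellar (1976); Ferris (1991)] and for the DCA with a polyhedral component [cf. Pham Dinh and Le Thi (1997); Wozabal (2012)]. The latter argument uses that only finitely many subproblems occur, which is no longer true for $\rho>0$. For penalized chance constraints, Li, Jiang and Jiang (2026) reach approximate criticality with a proximal DCA and prove finite termination for an unregularized lifted variant. Some methods for convex piecewise linear functions can be analyzed by showing that no cell of linearity is visited twice [cf. Černý et al. (2019)]. Our lower bound shows that this also fails for the BDCA. We are not aware of an earlier iteration bound for the regularized DCA or the BDCA that depends only on the size of the problem.

### 1.3. Paper Contributions & Outline

We keep the model, the subproblem and the search direction of Thormann et al. (2024), and change only the step size rule. The results are as follows.

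1. The BDCA stops at an exact KKT point within $(S+n)^{4n^2}$ iterations, without any regularity assumption (Theorem 3.1). A stricter stopping test yields a local minimizer within the same number of iterations (Corollary 3.1).
2. For fixed $n$, the worst-case number of iterations is $S^{\Theta(n^2)}$ (Theorem 4.1).
3. Some change of the rule is necessary. Without smoothness the original rule still converges, but it can do so sublinearly (Theorem 4.2).

Section 2 introduces the problem class. Section 3 presents the algorithm and proves the upper bound. Section 4 constructs worst-case instances and analyzes the earlier line searches, and Section 5 concludes. All computations are understood in exact arithmetic.

## 2. Value-at-Risk as a Piecewise Linear DC Program

Let $n\ge2$, let $\Delta\subset\mathbb R^n$ be the unit simplex, and let the return vectors $x_1,\dots,x_S\in\mathbb R^n$ have probabilities $p_j>0$. For $a\in(0,1)$, let $\mathrm{VaR}_a(w)$ be the lower $a$-quantile of the portfolio return. The corresponding tail loss is

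$$
C_a(w):=-a\,\mathrm{CVaR}_a(w)=-\int_0^a \mathrm{VaR}_u(w)\,du=\max\Big\{-\sum_j\theta_j\,w^\top x_j:\ 0\le\theta_j\le p_j,\ \sum_j\theta_j=a\Big\}. \tag{1}
$$

Fix $\alpha\in(0,1)$, and choose $\gamma\in(0,\alpha)$ such that no sum of a subset of the $p_j$ lies in $[\alpha-\gamma,\alpha)$. Then $\mathrm{VaR}_u=\mathrm{VaR}_\alpha$ for $u\in[\alpha-\gamma,\alpha]$, so that $-\mathrm{VaR}_\alpha=(C_\alpha-C_{\alpha-\gamma})/\gamma$ [cf. Wozabal et al. (2010); Nguyen (2026)]. With $f(w):=-\sum_jp_jw^\top x_j$, a threshold $r_{\min}$ and a penalty parameter $\tau>0$, the problem of Thormann et al. (2024) reads

$$
\min_{w\in\Delta}\ \phi(w):=f(w)+\tau\max\{r_{\min}-\mathrm{VaR}_\alpha(w),0\}=G(w)-H(w), \tag{P}
$$

where

$$
G:=f+\frac\tau\gamma\max\{C_\alpha+\gamma r_{\min},\,C_{\alpha-\gamma}\},\qquad H:=\frac\tau\gamma\, C_{\alpha-\gamma}.
$$

Their strongly convex components are $g=G+\frac\rho2\|\cdot\|^2$ and $h=H+\frac\rho2\|\cdot\|^2$. Our analysis covers the following wider class.

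**Definition 2.1 (Piecewise Linear DC Program).** Let $\Omega\subseteq\mathbb R^n$ be a nonempty polyhedron of dimension $\nu$. Let $G$ and $H$ be maxima of finitely many affine functions such that $\phi=G-H$ is bounded below on $\Omega$. For $w\in\Omega$, put

$$
A(w):=\partial G(w)+N_\Omega(w),\qquad B(w):=\partial H(w),
$$

where $N_\Omega$ is the normal cone. The program $\min_\Omega\phi$ has **dimension** $\nu$ and **size** $m\ge1$ if there are $m$ affine functions whose signs at $w$, taken in $\{-1,0,1\}$, determine $A(w)$ and $B(w)$. A point $w$ is a **KKT point** if $A(w)\cap B(w)\ne\emptyset$.

Every such program has a finite size, since one may take the constraints together with all differences of pieces of $G$ and of $H$. For (P), the KKT condition is equivalent to the multiplier system of Thormann et al. (2024).

A *cell* of a family of affine functions is a nonempty set of all points with a given sign vector. Cells are convex and relatively open. The first part of the next lemma is a standard count [cf. Edelsbrunner (1987)].

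**Lemma 2.1 (Counting Cells).**

(i) On an affine space of dimension $\nu$, any $m$ affine functions have at most $(2m+1)^\nu$ cells.

(ii) Problem (P) has dimension $n-1$ and a size $m$ with $2m+1\le(S+n)^2$.

**Proof.** (i) Let $Z(m,\nu)$ be the largest number of cells, so that $Z(0,\nu)=Z(m,0)=1$. The last function splits a cell of the others only if it is non-constant and its zero hyperplane meets that cell. It then produces at most three parts. Hence $Z(m,\nu)\le Z(m-1,\nu)+2Z(m-1,\nu-1)$, and the bound follows by induction.

(ii) Take the $m=\binom S2+S+n$ functions $w^\top(x_i-x_j)$ for $i<j$, $w^\top x_j-r_{\min}$ and $w_i$. Then $2m+1=S^2+S+2n+1\le(S+n)^2$. On each cell, the order of the scenario returns and $r_{\min}$ is fixed, so $H$, $\phi$ and $G=\phi+H$ are affine there.

If $v\in\partial H(w)$, then $H-v^\top(\cdot)$ is affine on the cell of $w$ and minimal at its relative interior point $w$. It is therefore constant on the cell, so $v$ is a subgradient throughout the cell. The same applies to $G$. Finally, $N_\Delta(w)$ depends only on the support of $w$. ∎

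**Remark 2.1 (Failure of Smoothness at Diversified Portfolios).** Let $\bar w$ be a strict local minimizer of (P) with at least three positive weights. Then neither $g$ nor $h$ is differentiable at $\bar w$.

Indeed, $\bar w$ lies in the relative interior of a face of $\Delta$ of dimension at least two. If $G$ were differentiable at $\bar w$, it would be affine nearby. Then $\phi$ would be locally concave, which excludes a strict minimum.

Suppose instead that $H$ is differentiable at $\bar w$. For $a=\alpha-\gamma$, the maximizers in (1) distribute a certain mass freely among the scenarios tied at the VaR. This mass lies strictly between zero and their total probability, so differentiability forces their return vectors to coincide. Thus $\phi$ is locally a maximum of two affine functions. It is then affine along some segment of the face centered at $\bar w$, which again excludes a strict minimum.

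## 3. DC Programming with a Data-Independent Iteration Bound

Throughout this section, we consider a program as in Definition 2.1.

### 3.1. The Boosted Difference of Convex Functions Algorithm

Given $w_k\in\Omega$ and $v_k\in B(w_k)$, the DCA subproblem for the components $g$ and $h$ and the subgradient $v_k+\rho w_k\in\partial h(w_k)$ yields

$$
y_k=\arg\min_{w\in\Omega}\Big\{G(w)-v_k^\top w+\frac\rho2\|w-w_k\|^2\Big\},\qquad d_k:=y_k-w_k. \tag{2}
$$

The point $y_k$ is characterized by

$$
v_k-\rho d_k\in A(y_k). \tag{3}
$$

In particular, $d_k=0$ if and only if $v_k\in A(w_k)$, and then $w_k$ is a KKT point. Adding the subgradient inequalities $G(w_k)\ge G(y_k)-(v_k-\rho d_k)^\top d_k$ and $H(y_k)\ge H(w_k)+v_k^\top d_k$ gives the usual descent estimate

$$
\phi(y_k)\le\phi(w_k)-\rho\|d_k\|^2. \tag{4}
$$

We call a step size $\lambda\ge1$ **acceptable** if

$$
w_k+\lambda d_k\in\Omega\quad\text{and}\quad\phi(w_k+\lambda d_k)\le\phi(y_k)-\rho(\lambda-1)\|d_k\|^2. \tag{5}
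$$

The value $\lambda=1$ is always acceptable.

> **Algorithm 1 (BDCA).** Input: $w_0\in\Omega$ and $\rho>0$. For $k=0,1,2,\dots$:
>
> 1. Choose any $v_k\in\partial H(w_k)$ and compute $y_k$ and $d_k$ from (2).
> 2. If $d_k=0$, stop and return $w_k$.
> 3. Find an acceptable integer $\lambda_k\ge1$ such that $\lambda_k+1$ is not acceptable.
> 4. Set $w_{k+1}=w_k+\lambda_kd_k$.

**Remark 3.1 (Line Search Procedure).** To carry out Step 3, test $\lambda=2,4,8,\dots$ until a value fails. This happens because $\phi$ is bounded below. Then bisect over the integers, keeping an acceptable lower end and an unacceptable upper end. At most $2\log_2\lambda_k+1$ tests are needed, and the acceptable values need not form an interval.

Armijo tests that are linear in $\lambda$ already appear in Aragón Artacho et al. (2018) and Li, Qi and Zeng (2026). Our proof relies on two further features: the constant in (5) is exactly $\rho$, and $\lambda_k+1$ is rejected.

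### 3.2. Finite Termination for Piecewise Linear Objective Functions

The idea is to follow the points $(w_k,\phi(w_k))$ through an arrangement of hyperplanes in $\mathbb R^{n+1}$. The first lemma constructs these hyperplanes. The second shows that two iterates can share a cell only if all directions between them are equal.

**Lemma 3.1 (Comparison Functions).** There is a set $\mathcal L$ of at most $(2m+1)^{2\nu}$ affine functions, depending only on $G$, $H$ and $\Omega$, such that every step (2) admits an $\ell_k\in\mathcal L$ with

$$
\phi(w_k)\ge\ell_k(w_k),\qquad\phi(y_k)\le\ell_k(y_k),\qquad\|\nabla\ell_k\|\le\rho\|d_k\|. \tag{6}
$$

**Proof.** By Lemma 2.1, there are at most $(2m+1)^{2\nu}$ pairs of sets $(A,B)=(A(y),B(w))$ with $y,w\in\Omega$. For each pair, fix $a\in A$ and $b\in B$ that minimize $\|a-b\|$. They exist because $A$ is closed and $B$ is compact. Define

$$
\hat G(x):=a^\top x+\min_{z\in\Omega}\{G(z)-a^\top z\},\qquad \hat H(x):=b^\top x+\min_{z\in\Omega}\{H(z)-b^\top z\},
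$$

and include $\hat G-\hat H$ in $\mathcal L$. On $\Omega$ we have $\hat G\le G$, with equality at every $y$ with $A(y)=A$. Likewise $\hat H\le H$, with equality at every $w$ with $B(w)=B$.

Let $\ell_k$ be the function that belongs to the pair $(A(y_k),B(w_k))$. Then $\phi(w_k)=G(w_k)-\hat H(w_k)\ge\ell_k(w_k)$ and $\phi(y_k)=\hat G(y_k)-H(y_k)\le\ell_k(y_k)$. By (3), $-\rho d_k\in A(y_k)-B(w_k)$. Since $\nabla\ell_k$ is a shortest element of this set, the last inequality follows. ∎

We call $\sigma(w):=\big(\operatorname{sign}(\phi(w)-\ell(w))\big)_{\ell\in\mathcal L}$ the **signature** of $w\in\Omega$.

**Lemma 3.2 (No Return).** Consider iterates $w_{k+1}=w_k+\lambda_kd_k$ with arbitrary acceptable step sizes. If $i<j$ and $\sigma(w_i)=\sigma(w_j)$, then $d_i=d_{i+1}=\dots=d_{j-1}$.

**Proof.** Choose $k\in\{i,\dots,j-1\}$ for which $\|d_k\|$ is smallest. Put $s:=\nabla\ell_k$ and $E:=\phi-\ell_k$. For every $t\in\{i,\dots,j-1\}$, (6) gives $\|s\|\le\rho\|d_t\|$, and therefore

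$$
\delta_t:=\rho\|d_t\|^2+s^\top d_t\ \ge\ \frac1{2\rho}\|\rho d_t+s\|^2\ \ge\ 0. \tag{7}
$$

Subtracting the increments of $\ell_k$ from (4) and (5) yields

$$
E(y_t)\le E(w_t)-\delta_t,\qquad E(w_{t+1})\le E(y_t)-(\lambda_t-1)\delta_t.
$$

Thus $E$ is non-increasing along $w_i,y_i,w_{i+1},\dots,y_{j-1},w_j$. Together with (6), this shows

$$
E(w_i)\ge E(w_k)\ge0\ge E(y_k)\ge E(w_j).
$$

The two ends have the same sign by assumption, so both are zero. Hence every $\delta_t$ vanishes, and (7) gives $d_t=-s/\rho$ for all $t$. ∎

**Theorem 3.1 (Finite Termination at a KKT Point).** Consider a piecewise linear DC program of dimension $\nu$ and size $m$. For every $\rho>0$, every starting point and every choice of subgradients, Algorithm 1 stops at a KKT point after at most

$$
2\,(2m+1)^{(\nu+1)(2\nu+1)}
$$

iterations. For the portfolio problem (P), it stops after at most $(S+n)^{4n^2}$ iterations.

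**Proof.** We first show that $d_{k+1}\ne d_k$ whenever $d_k\ne0$. Otherwise $y_{k+1}=w_k+(\lambda_k+1)d_k$ lies in $\Omega$, and (4) and (5) give

$$
\phi(y_{k+1})\le\phi(w_{k+1})-\rho\|d_k\|^2\le\phi(y_k)-\rho\lambda_k\|d_k\|^2.
$$

Then $\lambda_k+1$ would be acceptable, contrary to Step 3. By Lemma 3.2, $\sigma(w_i)=\sigma(w_j)$ is therefore impossible for $j\ge i+2$. Each signature thus occurs at most twice.

The signature of $w$ is the sign vector, at the point $(w,\phi(w))$, of the affine functions $(x,t)\mapsto t-\ell(x)$ on the space $\operatorname{aff}\Omega\times\mathbb R$. By Lemmas 2.1 and 3.1, the number of signatures is at most

$$
(2|\mathcal L|+1)^{\nu+1}\le\big(3(2m+1)^{2\nu}\big)^{\nu+1}\le(2m+1)^{(\nu+1)(2\nu+1)}.
$$

This proves the general bound. At termination $d_k=0$, so the output is a KKT point. For (P), Lemma 2.1(ii) gives the bound $2(S+n)^{2n(2n-1)}\le(S+n)^{4n^2}$. ∎

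Because the subgradients are arbitrary, they may be chosen to escape from KKT points that are not local minimizers. The next result combines this freedom with the local optimality condition of Pham Dinh and Le Thi (1997) and the inspection of active pieces used by Pang et al. (2017).

**Corollary 3.1 (Termination at a Local Minimizer).** Suppose that, before stopping, Algorithm 1 tries all vertices of $\partial H(w_k)$ as $v_k$ and continues if one of them gives $d_k\ne0$. Then it returns a local minimizer within the number of iterations stated in Theorem 3.1.

**Proof.** This is a run of Algorithm 1 with a particular choice of subgradients, so the bound applies. At the output $\bar w$, all vertices of $B(\bar w)$ lie in the convex set $A(\bar w)$, and hence $B(\bar w)\subseteq A(\bar w)$. Each $w\in\Omega$ near $\bar w$ satisfies $H(w)=H(\bar w)+v^\top(w-\bar w)$ for some $v\in B(\bar w)$. As $v\in A(\bar w)$, we also have $G(w)\ge G(\bar w)+v^\top(w-\bar w)$. Thus $\phi(w)\ge\phi(\bar w)$. ∎

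For (P), the function $H$ has at most $(S+n)^{2n}$ pieces by the proof of Lemma 2.1. The total number of subproblems therefore remains $(S+n)^{O(n^2)}$.

**Remark 3.2 (Adaptive Regularization).** Theorem 3.1 also holds for an arbitrary sequence $\rho_k>0$ if $\lambda_k$ is the largest acceptable real number. In Lemma 3.2, one selects the smallest $\rho_k\|d_k\|$ and concludes that $\rho_td_t$ is constant. If $\rho_{k+1}d_{k+1}=\rho_kd_k\neq0$, then $\lambda_k+\rho_k/\rho_{k+1}$ is acceptable, which is again a contradiction.

## 4. Worst-Case Instances & Comparison of Line Searches

The arrangement of Lemma 2.1(ii) has at most $(S+n)^{2n-2}$ cells that meet $\Delta$, so one might expect the true exponent to be linear in $n$. We first show that it is quadratic. Afterwards, we examine the earlier step size rules.

### 4.1. Optimality of the Quadratic Exponent

We construct a long descent path in a polytope and then make Algorithm 1 follow it. The path behaves like an odometer with about $n/4$ digits, each of which takes about $S^{n/2}$ values. Nested paths of this kind go back to Klee and Minty (1972) and Amenta and Ziegler (1999). Composing zigzag functions to obtain many oscillations is also a known device [cf. Telgarsky (2016)]. The quadratic exponent arises because all digits share one such composition.

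Fix integers $r\ge2$, $D\ge1$ and $q\ge2$ with $R:=q^D\ge5r$, and put

$$
L:=8(D+3)R,\qquad Q:=\lfloor R/(5r)\rfloor.
$$

In the coordinates $z=(b_1,c_1,\dots,b_r,c_r,u_0,\dots,u_D)\in\mathbb R^{2r+D+1}$, define $F(z):=-2\sum_jb_j$ and the polytope

$$
P:=\big\{z:\ |b_j|\le c_j\le L^j,\ \ u_0\le c_j/L^j\ \ (1\le j\le r),\quad 0\le u_i\le1\ \ (0\le i\le D)\big\}.
$$

**Lemma 4.1 (A Long Descent Path).** There are a family $\mathcal E$ of $qD+5r$ affine functions and points $z_0,\dots,z_J\in P$ with $J\ge Q^{r-1}$ and $z_{k+1}=z_k+t_k\omega_k$, such that for all $k<J$:

(i) $\omega_k\ne0$ is the orthogonal projection of $-\nabla F$ onto the direction space of an affine subspace through $z_k$, which is the common zero set of some $\mathcal E_k\subseteq\mathcal E$;

(ii) $t_k$ is a positive rational number, and $z_k+t\omega_k\notin P$ for all $t>t_k$.

**Proof.** Let $T:[0,1]\to[0,1]$ interpolate linearly the values $T(i/q)=0$ for even $i$ and $T(i/q)=1$ for odd $i$. Its $D$-fold composition maps each interval $[i/R,(i+1)/R]$ onto $[0,1]$, alternately increasing and decreasing. We describe a continuous motion along which

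$$
u_0=\min_j\,c_j/L^j,\qquad u_i=T(u_{i-1})\quad(1\le i\le D). \tag{8}
$$

*Regimes.* Each block $(b_j,c_j)$ is in one of three modes:

- *running*: $c_j=|b_j|$;
- *parked*: $c_j=L^j$ and $b_j=c_j$;
- *rewinding*: $c_j=L^j$ and $b_j=L^j(2u_D-1)$.

A *regime* specifies the modes, a side $c_j=b_j$ or $c_j=-b_j$ for each running block, and a linear piece of $T$ for each equation $u_i=T(u_{i-1})$. It also specifies one running block $j$, the *driver*, with $u_0=c_j/L^j$. Only the block with index one less than the driver may rewind. Altogether, the regimes use $qD+5r$ affine equations, and these form $\mathcal E$.

The equations of a regime define an affine subspace that is parametrized by the $b_i$ of the running blocks. Its direction space has one basis vector for each running block $i$. This vector has the entries $1$ at $b_i$ and $\pm1$ at $c_i$, plus a correction $\xi_i$ that vanishes unless $i$ is the driver. For the driver $j$, the correction has the entry $\pm q^lL^{-j}$ at $u_l$ and, if block $j-1$ rewinds, the entry $\pm2R/L$ at $b_{j-1}$. Thus $\|\xi_i\|_1\le(D+3)R/L=1/8$.

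In each regime, we take the projection of $-\nabla F$ as the velocity. The basis vectors have disjoint supports, so each running block satisfies

$$
\dot b_i=\frac{2-\nabla F^\top\xi_i}{2+\|\xi_i\|^2}\in\Big[\frac12,\,2\Big]. \tag{9}
$$

In particular, every $u_l$ moves with nonzero speed.

*The motion.* The routine $\mathrm{Run}(j)$ starts with $(b_j,c_j)=(-L^j,L^j)$, all lower blocks parked and all higher blocks running. It consists of three steps.

1. Switch block $j$ to running, and move until $b_j/L^j=(j-1)/r$.
2. If $j\ge2$, repeat the following $Q$ times: move until $u_D=1$, switch block $j-1$ from parked to rewinding, move until $u_D=0$, and execute $\mathrm{Run}(j-1)$.
3. Move until $b_j=L^j$, and park block $j$.

The switches cause no jumps, because a rewinding block $i$ is at $(L^i,L^i)$ when $u_D=1$ and at $(-L^i,L^i)$ when $u_D=0$. Our path is one execution of $\mathrm{Run}(r)$.

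*The motion is well defined.* We claim that

$$
(j-1)/r\le b_j/L^j<j/r\quad\text{whenever }\mathrm{Run}(j)\text{ is in Step 2}. \tag{10}
$$

Consider the motion up to a first violation of (10), and let $j$ be the lowest running block. All higher blocks are in Step 2, and all lower blocks have $c_i/L^i=1$. Hence the minimum in (8) is attained by block $j$ or block $j+1$. During the two moves in Step 2 of $\mathrm{Run}(j)$, it is attained by block $j$ alone. A rewinding block therefore lies directly below the driver, as required.

If blocks $j$ and $j+1$ tie, then (9) and $L>4$ show that $c_j/L^j$ changes faster than $c_{j+1}/L^{j+1}$ in every regime. So block $j$ becomes the driver if $b_j<0$, and block $j+1$ does if $b_j>0$. The driver and its side determine the direction of $u_0$, and hence successively the pieces of $T$. A regime that maintains (8) thus always exists.

There are only finitely many regime changes. Apart from its inner calls, each routine changes the driver at most twice and the side of its block once. Between such events, $u_0$ is monotone and passes finitely many multiples of $1/R$.

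In one repetition of Step 2, the two moves increase $b_j/L^j=u_0$ by at most $3/R$. By (9), the inner call lasts at most $4L^{j-1}$ units of time, so it increases $b_j/L^j$ by at most $8/L\le1/R$. The total increase during Step 2 is therefore at most $4Q/R<1/r$. Hence (10) is never violated, and the motion stays in $P$.

*The corners.* Let $z_0,\dots,z_J$ be the initial point, the points where the regime changes, and the final point. Property (i) holds by construction. A segment ends only when some $u_l$ reaches $0$ or $1$, a running $b_j$ reaches $0$ or $L^j$, or another block ties with the driver. In each case, an inequality of $P$ that was strict just before becomes tight, so the extension of the segment leaves $P$. All velocities and hitting times are rational because the data are. This proves (ii). Finally, $\mathrm{Run}(1)$ is executed $Q^{r-1}$ times, and each execution ends with a regime change. ∎

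**Theorem 4.1 (Lower Bound).** Fix $n\ge8$ and $\alpha\in(0,1)$. There is a constant $c>0$ with the following property. For every sufficiently large $S$, there are an instance of (P) with $S$ equally likely scenarios, a parameter $\rho$, a starting point and a choice of subgradients for which Algorithm 1 performs at least $c\,S^{(n-7)^2/8}$ iterations.

**Proof.** Apply Lemma 4.1 with $r=\lfloor n/4\rfloor$, $D=n-2-2r$ and $q=\lfloor c_0S\rfloor$, where $c_0=c_0(n,\alpha)>0$ is chosen below. Since $2r+D+1=n-1$, we may identify the $z$-space with $\operatorname{aff}\Delta$ by a similarity that maps $P$ into $\Delta$. Each affine function on $\operatorname{aff}\Delta$ extends uniquely to a linear form on $\mathbb R^n$, and can thus serve as a scenario loss $-w^\top x_j$.

*The scenarios.* Let $\mu:=|\mathcal E|$ and $\kappa:=\lceil\alpha S\rceil$. Write the $4r+2D+2$ inequalities of $P$ as $\pi\le0$ for $\pi\in\Pi$. We use the following losses:

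- $\chi$ and $-\chi$ for each $\chi\in\mathcal E$;
- $\mu+1$ copies of each $\pi\in\Pi$;
- $\kappa-1-\mu$ copies of the constant $1$;
- one copy of $F-(\mu+1)\sum_{\pi\in\Pi}\pi-M$, with a constant $M$ that makes this loss negative on $\Delta$;
- the loss $0$ for all remaining scenarios.

For small $c_0$ and large $S$, we have $\mu\le\kappa-1$, and at least one zero scenario remains.

The mean loss is $f=F/S+\text{const}$ on $\operatorname{aff}\Delta$. The similarity and the factor $1/S$ rescale all velocities and all durations by common factors. So Lemma 4.1 holds in $\operatorname{aff}\Delta$ with $f$ in place of $F$, except that now only the ratios $t_k/t_0$ are known to be rational.

Set $r_{\min}=0$. The inequality $\mathrm{VaR}_\alpha(w)\ge0$ holds if and only if at most $\kappa-1$ losses are positive. This is the case on $P$. On $\Delta\setminus P$, at least $(\mu+1)+(\kappa-1-\mu)=\kappa$ losses are positive. Hence

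$$
\phi=f\ \text{ on }P,\qquad\phi>f\ \text{ on }\Delta\setminus P. \tag{11}
$$

Choose $\gamma>0$ with $(\alpha-\gamma)S>\kappa-1$, and put $K:=\tau/(\gamma S)$. In (1) with $a=\alpha-\gamma$, assign the weight $1/S$ to each copy of the constant $1$ and to the larger member of each pair $\pm\chi$. Assign the remaining weight to a zero scenario. This gives

$$
H(w)\ge H_0(w):=K\Big((\kappa-1-\mu)\mathbf 1^\top w+\sum_{\chi\in\mathcal E}|\chi(w)|\Big)\qquad\text{for all }w\in\mathbb R^n.
$$

Equality holds on $P$, because there these weights cover all positive losses fully and no negative loss. Consequently, $\partial H_0(w)\subseteq\partial H(w)$ for $w\in P$. Moreover, $G=\phi+H\ge f+H_0$ on $\Delta$, with equality on $P$.

*The parameters.* By Lemma 4.1(i), there are coefficients with

$$
\nabla f+\omega_k=\beta_k\mathbf 1+\sum_{\chi\in\mathcal E_k}\beta_{k,\chi}\nabla\chi. \tag{12}
$$

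Choose $\tau$ such that $K\ge|\beta_{k,\chi}|$ for all $k$ and $\chi$. Choose $\rho$ such that all $\rho t_k$ are positive integers. By passing to a multiple of $\rho$, we may also assume that every $\chi\in\mathcal E$ with $\chi(z_k)\ne0$ has the same sign at $z_k+\omega_k/\rho$ as at $z_k$.

*The run.* Start at $w_0=z_0$, and suppose that $w_k=z_k$ with $k<J$. Put $y:=z_k+\omega_k/\rho\in P$, and select

$$
v_k:=K\Big((\kappa-1-\mu)\mathbf 1+\sum_{\chi\in\mathcal E}\operatorname{sign}(\chi(y))\nabla\chi\Big)\in\partial H_0(z_k)\subseteq\partial H(z_k).
$$

Since $\chi(y)=0$ for $\chi\in\mathcal E_k$, we have $v_k-\sum_{\chi\in\mathcal E_k}\beta_{k,\chi}\nabla\chi\in\partial H_0(y)$. By (12), the convex function

$$
f(w)+H_0(w)-v_k^\top w+\frac\rho2\|w-z_k\|^2
$$

therefore has the subgradient $\beta_k\mathbf 1$ at $y$, so $y$ minimizes it over $\operatorname{aff}\Delta$. As $G\ge f+H_0$ on $\Delta$ with equality at $y$, the point $y$ also solves (2). Thus $d_k=\omega_k/\rho$.

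Because $\omega_k$ is a projection of $-\nabla f$, we have $\nabla f^\top d_k=-\rho\|d_k\|^2$. The right-hand side of the inequality in (5) hence equals $f(z_k+\lambda d_k)$. By (11), a step size $\lambda\ge1$ is acceptable if and only if $z_k+\lambda d_k\in P$. By Lemma 4.1(ii), this means $\lambda\le\rho t_k$. Therefore $\lambda_k=\rho t_k$ and $w_{k+1}=z_{k+1}$.

The run has at least $J\ge Q^{r-1}\ge c\,S^{D(r-1)}$ iterations. Since $D\ge(n-4)/2$ and $r-1\ge(n-7)/4$, the claim follows. ∎

For large $n$ and $S$, these runs have more iterations than the arrangement of Lemma 2.1(ii) has cells. They return to the same cells many times, which explains why Section 3 needs the finer arrangement given by $\mathcal L$.

### 4.2. Comparative Analysis of Earlier Line Searches

Thormann et al. (2024) start from the largest $\lambda$ with $w_k+\lambda d_k\in\Delta$. They backtrack until they find $\lambda_k\ge1$ with

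$$
\phi(w_k+\lambda_kd_k)\le\phi(w_k)-\rho\lambda_k^2\|d_k\|^2. \tag{13}
$$

This test may accept a point that is worse than $y_k$. The line searches of Li, Qi and Zeng (2026) and Nguyen (2026) exclude such points, and so does the regularized DCA, which takes $\lambda_k=1$. This difference decides whether finite termination is guaranteed.

**Theorem 4.2 (Earlier Step Size Rules without Smoothness).** Consider a piecewise linear DC program and iterates $w_{k+1}=w_k+\lambda_kd_k\in\Omega$, with $d_k$ from (2), $\lambda_k\ge1$ and arbitrary subgradients.

(i) If $\phi(w_{k+1})\le\phi(y_k)$ for all $k$, then $d_k=0$ for some $k$.

(ii) If $\Omega$ is compact and (13) holds, then every infinite run with $d_k\ne0$ converges to a KKT point $\bar w$, and $\phi(w_k)-\phi(\bar w)=O(1/k)$.

(iii) There are an instance of (P) with $n=3$ and $S=4$ and a choice of subgradients for which the algorithm of Thormann et al. (2024) satisfies

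$$
\phi(w_k)-\phi(\bar w)=\frac1{8(k+1)},\qquad\|w_k-\bar w\|=\frac{\sqrt2}{6(k+1)}\qquad\text{for all }k.
$$

**Proof.** Consider an infinite run with $d_k\ne0$ in (i) or (ii). The values $\phi(w_k)$ decrease strictly to a limit $\bar\phi$, and $d_k\to0$. As $\mathcal L$ is finite, (6) forces $\nabla\ell_k=0$ for large $k$. For such $k$, the function $\ell_k$ is a constant from a finite set, and its construction gives

$$
\phi(y_k)\le\ell_k\le\phi(w_k),\qquad0\in A(y_k)-B(w_k). \tag{14}
$$

(i) Here $\ell_k\in[\phi(w_{k+1}),\phi(w_k)]$ for all large $k$. Each number lies in at most two of these intervals, which is a contradiction.

(ii) Let $\Lambda>0$ be a Lipschitz constant of $\phi$. Both bounds in (14) tend to $\bar\phi$, so $\ell_k=\bar\phi$ for large $k$. Then $\eta_k:=\phi(w_k)-\bar\phi$ satisfies $0<\eta_k\le\Lambda\|d_k\|$. By (13), $\eta_{k+1}\le\eta_k-\rho\eta_k^2/\Lambda^2$. Hence $1/\eta_{k+1}\ge1/\eta_k+\rho/\Lambda^2$, which proves the rate.

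For the convergence of the iterates, let $I(w)$ be the set of pieces of $G$, pieces of $H$ and constraints that are active at $w$. Choose a cluster point $\bar w$ with the smallest $|I(\bar w)|$. Choose $\varepsilon>0$ such that $I(w)\subseteq I(\bar w)$ for all $w\in\Omega$ with $\|w-\bar w\|\le2\varepsilon$. Let $V$ be the subspace of directions along which the constraints active at $\bar w$ are constant, the active pieces of $G$ have a common slope, and the active pieces of $H$ have a common slope. By minimality, every cluster point within distance $\varepsilon$ of $\bar w$ has the active set $I(\bar w)$, and so lies in $\bar w+V$.

For large $k$ with $\|w_k-\bar w\|\le\varepsilon$, we have $A(y_k)-B(w_k)\subseteq A(\bar w)-B(\bar w)$. By (3) and (14), the latter set contains both $-\rho d_k$ and $0$. Thus $\bar w$ is a KKT point. All elements of this set have the same projection onto $V$, so $d_k\perp V$.

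By (13), $w_{k+1}-w_k\to0$. We can therefore choose $k_0$ with $\|w_{k_0}-\bar w\|\le\varepsilon/3$ such that every $k\ge k_0$ with $\|w_k-\bar w\|\le\varepsilon$ satisfies

$$
d_k\perp V,\qquad\operatorname{dist}(w_k,\bar w+V)\le\varepsilon/3,\qquad\|w_{k+1}-w_k\|\le\varepsilon/3.
$$

Suppose that $w_{k_0},\dots,w_k$ lie within distance $\varepsilon$ of $\bar w$. Then their projections onto $V$ coincide, so $\|w_k-\bar w\|\le2\varepsilon/3$ and $\|w_{k+1}-\bar w\|\le\varepsilon$. By induction, the iterates never leave this ball. All cluster points thus lie in $\bar w+V$ and have the same projection onto $V$, so they equal $\bar w$.

(iii) Take the equally likely returns $(-1,1,0)$, $(1,-1,0)$, $(-1,2,0)$ and $(2,-1,0)$. Let $\alpha\le1/4$, $\gamma=\alpha/2$, $r_{\min}=0$ and $\tau=\rho=1$. For a portfolio $w=(\zeta_1,\zeta_2,\zeta_3)$, we obtain

$$
H=\max\{\zeta_1-\zeta_2,\ \zeta_2-\zeta_1,\ \zeta_1-2\zeta_2,\ \zeta_2-2\zeta_1\},\qquad f=-\tfrac14(\zeta_1+\zeta_2),\qquad G=f+2H.
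$$

On $\Delta$, this gives $\phi=|\zeta_1-\zeta_2|-\frac14(\zeta_1+\zeta_2)$. Put $a_k:=1/(6(k+1))$. We show that the iterates can be $w_k=(a_k,0,1-a_k)$ for even $k$ and $w_k=(0,a_k,1-a_k)$ for odd $k$.

By symmetry, let $k$ be even. Write $a=a_k$, $a'=a_{k+1}$ and $b=aa'/(a+a')\le a/2$. The number $t:=\frac12+3a-6b$ lies in $[0,1]$, so $v_k:=(1,-1-t,0)\in\partial H(w_k)$. For $y:=(b,b,1-2b)$, we compute

$$
v_k+w_k-y=\nabla f+\big(\tfrac54+2a-3b\big)(1,-1,0)+(2b-a)\mathbf 1.
$$

This vector lies in $A(y)$, because $\partial H(y)=[-1,1]\cdot(1,-1,0)$ and $0\le\frac54+2a-3b\le2$. By (3), $y_k=y$.

The ray from $w_k$ through $y$ leaves $\Delta$ at $w':=(0,a',1-a')$, which is the first trial point. From $a\le2a'$ and $a-a'=6aa'$, we get

$$
\|w'-w_k\|^2\le2a^2\le4aa'<\tfrac34(a-a')=\phi(w_k)-\phi(w').
$$

So (13) accepts $w'$, whatever the backtracking factor. The stated formulas follow with $\bar w=(0,0,1)$. ∎

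**Remark 4.1 (The Role of Boosting).** Although the regularized DCA terminates by part (i), it admits no bound in terms of $n$ and $S$. By (4) and (13), its steps and those of the original BDCA have length at most $\Lambda/\rho$. For example, take $n=2$, $S=1$, $x_1=(1,0)$ and $r_{\min}=-1$. Both methods need at least $\rho$ iterations to move from $(0,1)$ to the only KKT point $(1,0)$. Algorithm 1 needs at most three iterations for every $\rho$.

## 5. Conclusions

With a suitable step size rule, the BDCA reaches an exact KKT point of the penalized VaR problem in a number of iterations that is bounded in terms of the numbers of assets and scenarios alone. This replaces an asymptotic linear rate under a smoothness hypothesis by an unconditional finite bound. For fixed $n$, the worst case is $S^{\Theta(n^2)}$, and the upper bound extends to all piecewise linear DC programs that are bounded below. For the original rule, the smoothness hypothesis is unnecessary for convergence, but it cannot be dropped from the linear rate.

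These are worst-case results, and they do not predict iteration counts on market data. The lower bound uses unfavorable subgradients, so it remains open whether a particular selection rule lowers the exponent. Moreover, the test (5) can hold with equality on linear pieces, so a floating-point implementation needs a tolerance. Its analysis is left for future work.
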